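# Optimal Sampling for Noncommutative Rank-1 Tensor Completion via Free Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A real rank-1 tensor of order $N$ and side $d$ with nonzero entries can be completed from few random entries by Gauss-Jordan elimination. We ask what happens when the entries do not commute, as for quaternions, rotations or invertible matrices.

For a nontrivial complex matrix group and fixed $N\ge3$, we prove a dichotomy. If the group is virtually solvable, every entry is given by a product formula in the observed entries after $\Theta(d\log d)$ samples. Otherwise such formulas appear abruptly at $c_Nd^{N/2}$ samples, where $c_N^2=(N-2)^{N-2}/(N-1)^{N-1}$. A graph folding algorithm attains this threshold over every group. For very large matrices no estimator can beat it, whatever its running time. Yet for invertible $k\times k$ matrices over any field, $O(dN\log(dNk))$ samples suffice information-theoretically. None of the bounds involves incoherence or genericity.

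## 1 Introduction

Tensor completion asks for all $d^N$ entries of a structured array, given a few of them. Gomez-Leos and López [GL24] treat real rank-1 tensors with nonzero entries. They take signs and logarithms, which turns the problem into two linear systems. Their sample bound is free of incoherence, and its exponent of $d$ does not grow with $N$.

This reduction reorders products. The problem itself makes sense without reordering. For a group $G$, call $\mathcal U:[d]^N\to G$ *rank-1 over $G$* if there are maps $u_1,\dots,u_N:[d]\to G$ with

$$\mathcal U_e=u_1(e_1)\,u_2(e_2)\cdots u_N(e_N)\qquad\forall\, e=(e_1,\dots,e_N)\in[d]^N .$$

The setting of [GL24] is $G=\mathbb R^\times$. For another example, take an arm with $N$ joints, each having $d$ settings. The orientation of its tip is a rank-1 tensor over $SO(3)$.

> **Problem:** Rank-1 Completion over $G$
>
> **Input:** Independent uniform indices $S=(e^1,\dots,e^m)$, and the entries of a rank-1 tensor $\mathcal U$ over $G$ at these indices
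>
> **Output:** Oracle access to $\hat{\mathcal U}$, equal to $\mathcal U$ with probability $\ge 2/3$

We study how the required number of samples depends on $G$.

**Theorem 1.1** (informal version of Theorems 1.3 and 1.4). *Fix $N\ge3$. Completion by multiplying and inverting observed entries takes $\Theta(d\log d)$ samples over nontrivial virtually solvable complex matrix groups, and $(c_N+o(1))d^{N/2}$ over all other nontrivial ones. Unrestricted estimators over $GL_k(\mathbb R)$ take $\Theta(d\log d)$ samples when $k\le d^{O(1)}$, and $(c_N+o(1))d^{N/2}$ when $k$ is large enough in terms of $d$.*

The first sentence refers to the following notion.

**Definition 1.2.** An index $e$ is *$G$-expressible* from $S$ if there is a group word $W$ such that $\mathcal U_e=W(\mathcal U_{e^1},\dots,\mathcal U_{e^m})$ for every rank-1 tensor $\mathcal U$ over $G$. We call $S$ *$G$-complete* if every index is $G$-expressible.

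For $G=\mathbb R^\times$, these are the formulas produced by row reduction over the integers.

**Prior Work.** For scalar entries, completability of a fixed pattern is studied in [KKKR17, SSZ20]. Nearly linear sample bounds appear in [SZ24] for rank 1, and in [HT24] for generic tensors of fixed rank. The case $N=2$ of our problem is noiseless group synchronization on a bipartite graph, where connectivity suffices for every $G$. In the higher-order synchronization of [DK25], a hyperedge reveals all pairwise ratios, whereas we see a single product. The paper [BGP26] compares integer spans of hyperedges with a nonabelian analogue, for worst-case hypergraphs. We know of no earlier sample bounds for our problem with $N\ge3$ and $G$ nonabelian.

The scale $d^{N/2}$ is familiar as a conjectured *computational* barrier for noisy completion [BM16]; see [LMSZ26] for a recent account. Here it is an unconditional statistical barrier, at rank 1 and without noise.

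The closest precedent for our lower bound is due to Hoza, Pyne and Vadhan [HPV21]. They show that a random set needs $d^{\Omega(N)}$ words to fool permutation branching programs of unbounded width with one accepting state. Our hard instances are built from such programs, and we find the exact exponent and constant for our problem. The scale $d^{3/2}$ also governs the collapse of random triangular groups [AFŁ14]. That question concerns the normal closure of random words, while ours concerns the subgroup they generate.

**Our Result.** Let

$$c_N:=\sqrt{\frac{(N-2)^{N-2}}{(N-1)^{N-1}}},\qquad\text{so that } c_3=\tfrac12,\quad c_4=\tfrac{2}{\sqrt{27}} .$$

A group is *virtually solvable* if it has a solvable subgroup of finite index.

**Theorem 1.3.** *Fix $N\ge3$ and a nontrivial group $G\le GL_k(\mathbb C)$.*

*(a) Suppose $G$ is virtually solvable. There is $C=C(G,N)$ such that $S$ is $G$-complete w.h.p. when $m\ge Cd\log d$. Moreover, $\Omega(d\log d)$ samples are necessary.*

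*(b) Suppose it is not, and let $m=\lfloor cd^{N/2}\rfloor$ with $c>0$ fixed. If $c>c_N$, then $S$ is $G$-complete w.h.p. If $c<c_N$, then w.h.p. only an $o(1)$ fraction of the indices are $G$-expressible.*

Rigid motions of the plane and invertible triangular matrices fall under (a). Rotations of space and nonzero quaternions fall under (b). The next theorem allows arbitrary estimators.

**Theorem 1.4.**

*(a) Let $\mathbb K$ be any field, $d,N\ge2$, $k\ge1$ and $\delta\in(0,1)$. Some estimator recovers every rank-1 tensor over $GL_k(\mathbb K)$, with probability $\ge1-\delta$, from $O(dN\log(dNk/\delta))$ samples. The implied constant is absolute.*

*(b) Fix $N\ge3$ and $c>c_N$. Over every group, Algorithm 1 recovers every rank-1 tensor w.h.p. from $m=\lfloor cd^{N/2}\rfloor$ samples, using $O(m\log m)$ group operations and $O(N)$ more per queried entry.*

*(c) Fix $N\ge3$ and $c<c_N$. Let $m\le cd^{N/2}$ and $k\ge(m+d)d^{Nm+1}$. There is a random rank-1 tensor over the $k\times k$ signed permutation matrices such that, for every estimator using $m$ samples, the expected fraction of indices with $\|\hat{\mathcal U}_e-\mathcal U_e\|_{\rm op}<1$ is $o(1)$.*

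**Remark 1.5.** The zero matrix already achieves error $1$ in (c). Thus the transition between (c) and (b) is from no useful estimate to exact recovery. Part (c) also gives the lower bound $\Omega(\min\{d^{N/2},\log k/\log d\})$, so the dependence on $k$ in (a) cannot be removed. We do not claim that the estimator in (a) is efficient, or that the formulas in Theorem 1.3(a) are short.

**Notation.** "W.h.p." means with probability tending to $1$ as $d\to\infty$. Outside Theorem 1.4(a), implied constants may depend on the fixed parameters. We call the value of $e_\ell$ the *mode-$\ell$ letter* of $e$. The index $o[\ell\leftarrow i]$ is $o$ with its mode-$\ell$ letter replaced by $i$. We set $r:=dN-(N-1)$. The join $E\vee E'$ of two partitions is their finest common coarsening.

## 2 Rank-1 Tensors in Word Form

Let $F$ be the free group on symbols $x_{\ell,i}$, for $\ell\in[N]$ and $i\in[d]$. Define

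$$w_e:=x_{1,e_1}\cdots x_{N,e_N},\qquad F_0:=\langle w_e:e\in[d]^N\rangle,\qquad H_S:=\langle w_e:e\in S\rangle .$$

The abelianizations of the words $w_e$ are the rows of the matrix $\mathbf A$ of [GL24]. The subgroup $H_S$ takes the place of the sampled rowspace.

The *cross* at an index $o$ consists of the $r$ indices $o[\ell\leftarrow i]$. With $y_\ell:=x_{\ell+1,o_{\ell+1}}\cdots x_{N,o_N}$, we have $w_o^{-1}w_{o[\ell\leftarrow i]}=y_{\ell-1}^{-1}x_{\ell,i}\,y_\ell$. Telescoping gives

$$w_e=w_{o[1\leftarrow e_1]}\,\big(w_o^{-1}w_{o[2\leftarrow e_2]}\big)\cdots\big(w_o^{-1}w_{o[N\leftarrow e_N]}\big).\tag{1}$$

**Observation 1.** *Every cross generates $F_0$. The rank-1 tensors over $G$ are exactly the maps $e\mapsto\rho(w_e)$ for homomorphisms $\rho:F_0\to G$. In particular, a rank-1 tensor is determined by any cross. If $K_G$ is the intersection of the kernels of all such $\rho$, then $e$ is $G$-expressible if and only if $w_e\in H_SK_G$.*

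Indeed, a factorization defines a homomorphism on $F$, and applying any $\rho$ to (1) gives a factorization.

Our first lemma says that after $O(d\log d)$ samples, $H_S$ and $F_0$ fix the same vectors in all representations of bounded dimension.

**Lemma 2.1.** *Fix $N$ and $q$. There is $C$ such that for $m\ge Cd\log d$ the following holds w.h.p. For every field $\mathbb K$ and every homomorphism $\rho:F_0\to GL_q(\mathbb K)$, each vector fixed by $\rho(H_S)$ is fixed by $\rho(F_0)$.*

*Proof.* See Section 3. ∎

To study $H_S$ itself we use the foldings of Stallings [Sta83]. Let $\Theta(S)$ consist of $m$ internally disjoint directed paths of length $N$ from a source to a sink, where path $j$ is labeled by $w_{e^j}$. Its vertices lie on levels $0,\dots,N$.

A *fold* takes two edges with the same label and a common tail or common head. It merges the two edges and their other endpoints. A graph is *folded* if it admits no fold. Let $\Gamma(S)$ be the result of folding $\Theta(S)$ for as long as possible. Induction on the folds gives the following.

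**Observation 2.** *A label-preserving map into a folded graph identifies everything that a sequence of folds identifies. Hence $\Gamma(S)$ does not depend on the order of the folds, and identifications persist when samples are added.*

Write $j\sim_\ell j'$ if paths $j$ and $j'$ meet on level $\ell$ of $\Gamma(S)$. For mode-1 letters, write $i\approx i'$ if $i=i'$ or the edges labeled $x_{1,i}$ and $x_{1,i'}$ have the same head. We say that $\Gamma(S)$ is *collapsed* if it has one vertex on each level and all $dN$ labels occur.

The algorithm folds while carrying weights in $G$. To *rescale* a vertex by $g$ is to multiply its incoming weights by $g$ on the right, and its outgoing weights by $g^{-1}$ on the left.

> **Algorithm 1** Folding-Solver
>
> **Input:** $S$ and the entries $\mathcal U_{e^1},\dots,\mathcal U_{e^m}$
>
> **Output:** $\hat{\mathcal U}_e$ for each desired $e$
>
> 1. In $\Theta(S)$, give the first edge of path $j$ weight $\mathcal U_{e^j}$, and all other edges weight $1$.
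> 2. While a fold is available, perform it. If it merges two distinct vertices, first rescale the one lying on fewer paths so that the two edges have equal weights.
> 3. If the graph is collapsed, return the product of the weights along the path labeled $w_e$.

**Lemma 2.2.** *Fix $N\ge3$ and $c>0$, and let $m=\lfloor cd^{N/2}\rfloor$.*

*(i) If $c>c_N$, then $\Gamma(S)$ is collapsed w.h.p.*

*(ii) If $c<c_N$, then w.h.p. every $\approx$-class has $o(d)$ letters.*

*Proof.* See Section 4. ∎

The constant has a simple source. An alternating product of $2t$ sampled words can cancel down to $x_{1,i}x_{1,i'}^{-1}$, which forces $i\approx i'$. The cancellation patterns are counted by Fuss–Catalan numbers, so about $(c/c_N)^{2t}d$ products do this. Above $c_N$, there are enough of them to start a cascade.

Below $c_N$, we must also exclude derivations that reuse samples. We do so by counting minimal witnesses, with the doubling argument of Aizenman and Lebowitz [AL88]. Tree-like witnesses lead to Fuss–Catalan thresholds in graph bootstrap percolation as well [BKKP25].

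## 3 Proof of Lemma 2.1

For a subgroup $M\le F_0$, let $Z(M):=\{e:w_e\in M\}$. Set $\varepsilon:=1/(2N+2)$. We treat large and small sets $Z(M)$ separately.

**Claim 3.1.** *If $m\ge4d\log(dN)$, then w.h.p. every proper subgroup $M<F_0$ containing $H_S$ has $|Z(M)|<(1-\varepsilon)d^N$.*

*Proof.* Suppose $M$ is proper and $Z=Z(M)$ has at least $(1-\varepsilon)d^N$ elements. For an index $o$, let $B:=\{(\ell,i):o[\ell\leftarrow i]\notin Z\}$. For uniform $o$,

$$\mathbb E\big[\mathbf 1_{o\notin Z}+2|B|/d\big]\le(1+2N)\varepsilon<1 .$$

So some $o\in Z$ has $|B|<d/2$. Its cross generates $F_0$, so $B\neq\emptyset$. If $e$ has exactly one letter in $B$, then exactly one factor of (1) lies outside $M$, and $w_e\notin M$.

It therefore suffices that for each set $B$ of size $1\le\beta<d/2$, some sample has exactly one letter in $B$. A given sample has this property with probability at least $(\beta/d)(1-\beta/d)\ge\beta/(2d)$. The failure probability is at most $\sum_{\beta\ge1}(dN)^\beta\exp(-m\beta/2d)=o(1)$. ∎

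The next claim uses the zero-pattern argument of [RBG01], in the form given by Nelson [Nel18] to handle all fields at once.

**Claim 3.2.** *As $M$ ranges over the stabilizers of vectors in all $q$-dimensional representations of $F_0$ over all fields, only $\exp(O(d\log d))$ different sets $Z(M)$ occur.*

*Proof.* Consider the coordinates of the vectors $u_1(e_1)\cdots u_N(e_N)\mathbf v-\mathbf v$, where the $q\times q$ matrices $u_\ell(i)$ and the vector $\mathbf v$ have indeterminate entries. These are $P=qd^N$ integer polynomials in $n=dNq^2+q$ variables. Each has degree at most $N+1$ and coefficients of total absolute value at most $q^N+1$. By Observation 1, $Z(M)$ is determined by which of them vanish at some point over some field.

Let points $z_1,\dots,z_L$ realize distinct vanishing patterns. Let $g_a$ be the product of those polynomials that are nonzero at $z_a$. We claim that the $2^L$ subset sums of the $g_a$ are distinct. Otherwise $\sum_a\epsilon_ag_a=0$ with $\epsilon_a\in\{0,\pm1\}$ not all zero. Among the $a$ with $\epsilon_a\ne0$, choose one whose set of nonvanishing polynomials is minimal under inclusion. Evaluating at $z_a$ leaves $\pm g_a(z_a)=0$, a contradiction.

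All subset sums are supported on a common set of at most $D=(P(N+1)+1)^n$ monomials. Their coefficients have absolute value at most $LT$, where $T=(q^N+1)^P$. Thus $2^L\le(3LT)^D$. Since $\log_2L\le2\sqrt L$, we get $\sqrt L\le D(2+\log_23T)$, and so $\log L=O(d\log d)$. ∎

A fixed set of fewer than $(1-\varepsilon)d^N$ indices contains $S$ with probability at most $\exp(-\varepsilon m)$. For $C$ large, a union bound excludes all such sets counted in Claim 3.2. By Claim 3.1, w.h.p. the only stabilizer containing $H_S$ is then $F_0$. This proves Lemma 2.1.

## 4 Proof of Lemma 2.2

Both parts use one calculation. Take $s$ samples and a partition of their $Ns$ coordinates into $b$ blocks, each within a single mode. Let $\sigma$ be the number of singleton blocks, and let $\tau:=\sum_{|B|\ge3}(|B|-2)$. Then $Ns=2b-\sigma+\tau$. The probability that the letters are constant on every block is

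$$d^{\,b-Ns}=d^{-Ns/2+(\sigma-\tau)/2}.\tag{2}$$

### Above the threshold

Choose $c'\in(c_N,c)$ and put $\eta:=(c-c')/4$. We expose a first batch of $\lfloor c'd^{N/2}\rfloor$ samples. We then expose three batches whose sizes are independent Poisson variables of mean $\eta d^{N/2}$. W.h.p. this uses at most $m$ samples. Let $\chi:=d^{-1}\sum_I|I|^2$, where $I$ ranges over the $\approx$-classes.

**Claim 4.1.** *For every fixed $\lambda$, w.h.p. $\chi\ge\lambda$ after the first batch.*

*Proof.* Fix $t$. For distinct sample numbers $j_1,\dots,j_{2t}$, consider the word

$$w_{e^{j_1}}\,w_{e^{j_2}}^{-1}\cdots w_{e^{j_{2t-1}}}\,w_{e^{j_{2t}}}^{-1}.$$

Its positions have modes $(1,\dots,N,N,\dots,1)^t$. A *pattern* pairs the adjacent mode-$N$ positions and the adjacent mode-1 positions, and leaves the first and last positions *free*. It pairs the remaining positions without crossings, joining equal modes only.

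The word $(a_1\cdots a_pa_p\cdots a_1)^t$ on $p$ distinct symbols has $\frac1{pt+1}\binom{(p+1)t}{t}$ noncrossing pairings of equal symbols [BJ97]. Taking $p=N-2$, the number $f_t$ of patterns satisfies $f_t^{1/t}\to c_N^{-2}$.

A *chain* is a pattern together with a tuple $(j_1,\dots,j_{2t})$ for which paired positions carry equal letters. Paired positions have opposite exponents, because an even number of positions of their mode lie between them. So the word cancels to $x_{1,i}x_{1,i'}^{-1}$, where $i,i'$ are the free letters. The word labels a closed walk at the source of $\Gamma(S)$. In a folded graph each cancellation removes a backtrack, so $i\approx i'$.

The number $X$ of chains has mean $(1+o(1))f_t\,c'^{\,2t}d$, by (2). Classify pairs of chains by their patterns and by which sample numbers coincide. There are $O(1)$ types. The equalities required by a type generate a partition of the coordinates, so by (2) the type occurs $O(d^{(\sigma-\tau)/2})$ times in expectation. When $\tau=0$, each coordinate has at most one partner.

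*Chains sharing a sample.* Here $\sigma\le4$. Suppose $\sigma=4$ and $\tau=0$. Then the four free coordinates are distinct, and none is paired in either chain. Start at a shared sample and follow mode-$N$ and mode-1 partners alternately. This walk stays in both chains, so it ends at a coordinate that is free in both, a contradiction. Hence $\sigma-\tau\le3$. Chains on disjoint samples are independent, so $\operatorname{Var}X=O(d^{3/2})$.

*Distinct chains with the same ordered pair $(i,i')$.* Add these two equalities to the partition. Now $\sigma\le2$, with equality only if the chains have the same first sample and the same last sample. If also $\tau=0$, following partners from the first sample shows that the tuples and patterns coincide. So $\sigma-\tau\le1$, and the expected number of such pairs is $O(d^{1/2})$.

Thus w.h.p. at least $\frac12f_t\,c'^{\,2t}d$ ordered pairs satisfy $i\approx i'$. Since $c'>c_N$, this exceeds $\lambda d$ for a large fixed $t$. ∎

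**Claim 4.2.** *Sort a Poisson batch into bins by a fixed rule that ignores mode $\ell$. Let the expected loads be $\mu_B$, and suppose $\Lambda:=\sum_B\min(\mu_B,\mu_B^2)\to\infty$. Then w.h.p. one can choose $\Lambda/12$ or more disjoint pairs of samples, each within a bin. Their mode-$\ell$ letters form independent uniform edges on $[d]$.*

*Proof.* Let $Y$ be Poisson with mean $\mu$. If $\mu\le1$, then $\lfloor Y/2\rfloor$ has mean at least $\mathbb P(Y=2)\ge\mu^2/6$ and second moment at most $\mathbb E\binom Y2=\mu^2/2$. If $\mu\ge1$, its mean is $(\mu-\mathbb P(Y\text{ odd}))/2\ge\mu/4$. Its variance is at most $\mu$, since it is a 1-Lipschitz function of the integer $Y$.

The loads are independent, so Chebyshev's inequality gives the count. The pairs are chosen without looking at mode $\ell$. ∎

Bin the second batch by the $\approx$-class $I$ of the first letter, together with the letters in modes $2,\dots,N-1$. Two samples in one bin meet on level 1, hence on level $N-1$. So their last edges have the same tail.

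Each class $I$ gives $d^{N-2}\ge d$ bins of expected load $\eta|I|d^{1-N/2}$. Therefore $\sum_B\mu_B^2=R^2d$, where $R:=\eta\sqrt\chi$. If $R\ge1$, then

$$\Lambda\ge Rd.\tag{3}$$

Indeed, either at least $d$ bins have $\mu_B>R$, or every bin has $\min(\mu_B,\mu_B^2)\ge\mu_B^2/R$.

By Claim 4.1 we may assume $R\ge120$. We obtain at least $10d$ independent uniform edges on the mode-$N$ letters. W.h.p. they form a component with at least $d/2$ letters, and the edges of $\Gamma$ with these labels have a common tail.

The mode-$N$ analogue of $\chi$ is now at least $d/4$. Apply the same argument to the third batch, with the modes reversed. By (3) it gives $\Omega(d^{3/2})$ uniform edges on the mode-1 letters. These form a connected graph w.h.p., so level 1 is a single vertex.

Finally, for each $2\le\ell\le N-1$, bin the fourth batch by its letters in modes $\ell+1,\dots,N$. Samples in one bin meet on level $\ell$. Here $\Lambda=\min(\eta d^{N/2},\eta^2d^\ell)=\Omega(d^{3/2})$, so w.h.p. the resulting graph on the mode-$\ell$ letters is connected. If level $\ell-1$ is a single vertex, each label $x_{\ell,i}$ lies on only one edge, and connectivity gives all these edges the same head. By induction every level is a single vertex. All labels occur w.h.p., which proves (i).

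### Below the threshold

For $J\subseteq[m]$, write $\Gamma(J)$ for the folded graph of the samples in $J$. Its *shape* is the tuple $(E_1,\dots,E_N)$ of partitions of $J$, where $E_\ell$ groups the paths that share their $\ell$th edge. We define $b,\sigma,\tau$ for any tuple of partitions as in (2).

Internal vertices merge only as endpoints of merging edges. So the level-$\ell$ vertices are the blocks of $E_\ell\vee E_{\ell+1}$, for $1\le\ell<N$. Let $\nu$ be the total number of blocks in these $N-1$ joins. Before folding, $b-\nu=|J|$. Each fold lowers $b$ by one and $\nu$ by at most one. Hence

$$b-\nu\le|J|.\tag{4}$$

Call a tuple of partitions *admissible* if it satisfies (4), has $\sigma\le2N-2$, and is *connected*, meaning that $E_1\vee\dots\vee E_N$ has one block.

A *witness* for $j\sim_\ell j'$ is a set $J\ni j,j'$ such that this relation holds in $\Gamma(J)$.

**Claim 4.3.** *For $j\ne j'$ and $1\le\ell<N$, a smallest witness $J$ for $j\sim_\ell j'$ has admissible shape.*

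*Proof.* Different blocks of $E_1\vee\dots\vee E_N$ share no edge or internal vertex, so they fold separately. The block containing $j$ is therefore a witness, and it must equal $J$.

Suppose a path $h\notin\{j,j'\}$ has an edge that is never folded. Delete that edge from $\Theta(J)$. The same folds can still be made, and they still give $j\sim_\ell j'$. What remains of $h$ is a path out of the source and a path into the sink.

Follow the first of these in $\Gamma(J\setminus h)$ while its labels can be read, and then continue it through new vertices. Do the same for the second, backwards from the sink. We obtain a folded graph containing $\Gamma(J\setminus h)$, into which $\Theta(J)$ minus the edge maps. By Observation 2, $J\setminus h$ is a witness, a contradiction.

So only $j$ and $j'$ can form singleton blocks. By connectivity, each does so in at most $N-1$ modes. ∎

**Claim 4.4.** *There is $C=C(N)$ such that, for $s\ge2$, at most $s!\,c_N^{-s}s^{C(\tau+1)}$ admissible tuples on $[s]$ have a given value of $\tau$.*

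*Proof.* See Appendix A. ∎

Let $\theta:=c/c_N<1$ and $L:=\lceil C'\log d\rceil$, with $C'$ a large constant. Fix $J$ of size $2\le s\le2L$. By (2) and Claim 4.4, for large $d$ its shape is admissible with probability at most

$$s!\,c_N^{-s}d^{-Ns/2+N-1}\sum_{\tau\ge0}s^{C(\tau+1)}d^{-\tau/2}\;\le\;2\,s!\,c_N^{-s}s^Cd^{-Ns/2+N-1}.\tag{5}$$

Summing (5) over all $J$ with $L<|J|\le2L$ gives at most $2d^{N-1}\sum_{s>L}s^C\theta^s=o(1)$. So w.h.p. no smallest witness has size in $(L,2L]$.

Every relation is derived from those on levels $0$ and $N$, which have witnesses of size at most 2. The derivation uses two rules. One passes to an adjacent level along equally labeled edges, and keeps the same witness. The other is transitivity, for which the union of two witnesses is a witness. Consider the first relation in a derivation whose smallest witness has size greater than $L$. That size is at most $2L$. Hence w.h.p. all relations have witnesses of size at most $L$.

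Now sum (5) over the sets $J\ni1,2$ with $|J|\le L$. Since $\binom{m-2}{s-2}s!\le s^2m^{s-2}$, the sum is at most $2c^{-2}d^{-1}\sum_ss^{C+2}\theta^s=O(1/d)$. Therefore $\mathbb P(1\sim_12)=o(1)$, and w.h.p. only $o(m^2)$ pairs of paths meet on level 1.

By the Chernoff bound, w.h.p. every mode-1 letter begins at least $m/(2d)$ samples. A class of $\Omega(d)$ letters would then produce $\Omega(m^2)$ such pairs. This proves (ii).

## 5 Proof of Theorems 1.3 and 1.4, Upper Bounds

### Arbitrary groups

Algorithm 1 maintains the following invariant. There is a map $p$ from vertices to $G$, equal to $1$ at the source and sink, such that each edge $v\to v'$ labeled $x_{\ell,i}$ has weight $p(v)^{-1}u_\ell(i)p(v')$.

Initially, take $p=u_{\ell+1}(e^j_{\ell+1})\cdots u_N(e^j_N)$ on level $\ell\ge1$ of path $j$. Rescaling $v$ by $g$ replaces $p(v)$ by $p(v)g$, and only internal vertices are rescaled. Once two foldable edges have equal weights, their other endpoints have equal values of $p$. Parallel edges with the same label have equal weights automatically. So folds preserve the invariant.

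In a collapsed graph, the product in step 3 telescopes to $\mathcal U_e$. Rescaling a vertex costs $O(1)$ operations per path through it, and the ensuing merge at least doubles that number of paths. The total cost is $O(Nm\log m)$.

With Lemma 2.2(i), this proves Theorem 1.4(b). Each weight is a word in the observed entries that depends only on $S$. So the case $c>c_N$ of Theorem 1.3(b) follows too.

### Virtually solvable groups

Let $G\le GL_k(\mathbb C)$ be virtually solvable. By the Lie–Kolchin theorem, applied to the identity component of its Zariski closure, $G$ has a triangularizable normal subgroup $G_1$ of finite index $q$.

For each of the finitely many homomorphisms $\varphi:F_0\to G/G_1$, let $R_\varphi$ be its kernel and $R'_\varphi$ the commutator subgroup of $R_\varphi$. Writing $\gamma_i$ for the terms of the lower central series, we have a series of normal subgroups of $F_0$:

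$$F_0\ \ge\ R_\varphi\ \ge\ R'_\varphi=\gamma_1(R'_\varphi)\ \ge\ \gamma_2(R'_\varphi)\ \ge\dots\ge\ \gamma_k(R'_\varphi).\tag{6}$$

Let $K:=\bigcap_\varphi\gamma_k(R'_\varphi)$. If $\rho:F_0\to G$ induces $\varphi$, then $\rho(R'_\varphi)$ is unitriangular in a suitable basis, so $\rho$ kills $\gamma_k(R'_\varphi)$. Thus $K\le K_G$.

**Claim 5.1.** *Every maximal subgroup $M<F_0$ containing $K$ is the stabilizer of a vector in a representation of $F_0$ of dimension $q+1$ over some field.*

*Proof.* Smaller representations can be padded with trivial summands, so it suffices to bound the dimension.

Descend from $F_0$ to $K$ by intersecting successively with the terms of (6), one $\varphi$ after another. Some step goes from $A=D\cap X$ to $B=D\cap Y$ with $A\not\le M$ and $B\le M$. Here $D$ is normal in $F_0$, and $X\ge Y$ are consecutive terms of (6) for some $\varphi$. By maximality, $F_0=AM$.

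If this is the first step of (6), then $[F_0:M]\le[A:B]\le q$. We take the permutation representation on the cosets of $M$.

Otherwise $X/Y$ is abelian and centralized by $R'_\varphi$, and hence so is $A/B$. Both $A$ and $M$ then normalize $A\cap M$, so $V:=A/(A\cap M)$ is an $F_0$-module on which $R'_\varphi$ acts trivially. It is simple, because a normal subgroup $A_1$ strictly between $A\cap M$ and $A$ would give $M<A_1M<F_0$.

By Clifford's theorem, a simple module restricted to a normal subgroup of finite index is a finite direct sum of simple modules. Apply this to $R_\varphi$. Each summand is isomorphic to a quotient of the finitely generated commutative ring $\mathbb Z[R_\varphi/R'_\varphi]$ by a maximal ideal, and so is finite. Thus $V$ is finite.

It follows that $\mathbb K:=\operatorname{End}_{F_0}(V)$ is a finite field, over which $V$ is absolutely irreducible. Over $\overline{\mathbb K}$, the commuting operators from $R_\varphi$ have a common eigenvector. Its images under at most $q$ coset representatives span an invariant subspace. Therefore $\dim_{\mathbb K}V\le q$.

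Finally, $F_0/(A\cap M)$ is the semidirect product of $V$ and $M/(A\cap M)$. It acts on $V$ by affine maps, and the stabilizer of $0$ in $F_0$ is $M$. In the associated linear action on $V\oplus\mathbb K$, the stabilizer of $(0,1)$ is $M$. ∎

Suppose $H_SK\neq F_0$. Since $F_0$ is finitely generated, $H_SK$ lies in a maximal subgroup. By Claim 5.1 this violates the conclusion of Lemma 2.1 in dimension $q+1$. So w.h.p. $H_SK_G=F_0$, and Observation 1 gives the upper bound in Theorem 1.3(a). The constant depends only on $N$ and $q$. For triangular matrices it is independent of $k$.

### Invertible matrices

We now prove Theorem 1.4(a). The proof uses the following decay estimate twice.

**Lemma 5.2.** *Let $g$ be a nonnegative function on sets of indices that vanishes on every set containing a cross. Suppose that for all $S$ and $T$,*

$$g(S)-g(S\cup T)\le\sum_{e\in T}\big(g(S)-g(S\cup\{e\})\big).$$

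*Then $m$ uniform samples satisfy $\mathbb E\,g(S)\le\exp(-m/r)\,g(\emptyset)$.*

*Proof.* Let $T$ be the cross at a uniform index. Each $e$ lies in $T$ with probability $r/d^N$. Averaging gives $g(S)\le r\,\mathbb E_e[g(S)-g(S\cup\{e\})]$. So each new sample multiplies the expectation by at most $1-1/r$. ∎

*First batch: a finite list.* Let $o=(1,\dots,1)$. By (1), a rank-1 tensor over any group has a factorization with $u_\ell(1)=1$ for all $\ell\ge2$. It is unique, since necessarily

$$u_1(i)=\mathcal U_{o[1\leftarrow i]},\qquad u_\ell(i)=\mathcal U_o^{-1}\,\mathcal U_{o[\ell\leftarrow i]}\quad(\ell\ge2).$$

Over $GL_k(\mathbb K)$, these normalized factors have $n=rk^2$ unknown coordinates. The observations are polynomial equations in them of degree at most $N$.

Let $g(S)$ be the nullity of the Jacobian of these equations at the true point. The inequality in Lemma 5.2 is subadditivity of codimension. Suppose $S$ contains a cross. A kernel vector then defines normalized factors over $GL_k(\mathbb K[\xi]/(\xi^2))$ whose tensor agrees with $\mathcal U$ on that cross. By Observation 1 and uniqueness, the kernel vector is zero.

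By Lemma 5.2 and Markov's inequality, after $\lceil r\log(2n/\delta)\rceil$ samples the Jacobian has rank $n$ with probability at least $1-\delta/2$.

Let $\mathcal L$ be the list of all rank-1 tensors over $GL_k(\mathbb K)$ that fit this batch and at which the Jacobian has rank $n$. They are isolated solutions over $\overline{\mathbb K}$, so there are finitely many. They remain nonsingular solutions of $n$ generic linear combinations of the equations. By Bézout's theorem, $n$ equations of degree at most $N$ in $n$ unknowns have at most $N^n$ isolated solutions. Thus $|\mathcal L|\le N^n$, and $\mathcal U\in\mathcal L$ with probability at least $1-\delta/2$.

*Second batch: choosing from the list.* Condition on the first batch, and draw $\lceil r\log(2n\log_2(N)/\delta)\rceil$ new samples $S$. For a nonempty sublist $\mathcal L'\subseteq\mathcal L$, let $\mathcal V$ be uniform in $\mathcal L'$. Define $g(S)$ as the conditional entropy, in bits, of $\mathcal V$ given $(\mathcal V_e)_{e\in S}$.

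Subadditivity of entropy and Observation 1 give the hypotheses of Lemma 5.2. Since $g(\emptyset)\le n\log_2N$, we get $\mathbb E\,g(S)\le\delta/2$. Moreover, $g(S)$ is the expected base-2 logarithm of the number of members of $\mathcal L'$ that agree with $\mathcal V$ on $S$. So some member of $\mathcal L'$ has probability at most $\delta/2$ of agreeing on $S$ with any other member.

Starting from $\mathcal L$, repeatedly remove such a member. This orders $\mathcal L$, without using the second batch, so that each member agrees on $S$ with some later member with probability at most $\delta/2$. The estimator returns the last member that fits the second batch. Its total failure probability is at most $\delta$, which proves Theorem 1.4(a).

## 6 Proof of Theorems 1.3 and 1.4, Lower Bounds

If $m\le\frac12d\log d$, then w.h.p. some mode-1 letter $i$ is never sampled. Let $u_1(i)\neq1$, and set all other factor values to $1$. This tensor agrees on $S$ with the constant tensor $1$, so $S$ is not $G$-complete. This finishes Theorem 1.3(a).

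For the other bounds we complete the folded graph to a permutation action, following M. Hall [Hal49] and Stallings [Sta83]. Let $\kappa(S)$ be the size of the largest $\approx$-class. Permutations act on the right.

**Claim 6.1.** *For every $S$ of length $m$, there is a rank-1 tensor $\mathcal P^S$ over the permutations of $[m+d]$ with the following property. The entry $\mathcal P^S_e$ fixes the point $1$ for all $e\in S$, but for at most a $\kappa(S)/d$ fraction of all indices $e$.*

*Proof.* For each unsampled mode-1 letter, add to $\Gamma(S)$ an edge with that label from the source to a new level-1 vertex. Number the vertices on each level starting from $1$. The source and sink both receive the number $1$.

The graph is folded, so the edges labeled $x_{\ell,i}$ define a partial injection of $[m+d]$. Extend it to a permutation $u_\ell(i)$. Sampled entries then fix $1$.

Now fix $e_2,\dots,e_N$. The entry fixes $1$ exactly when $u_1(e_1)$ sends $1$ to the preimage of $1$ under $u_2(e_2)\cdots u_N(e_N)$. All such letters $e_1$ lie in one $\approx$-class. ∎

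*Proof of Theorem 1.3(b) for $c<c_N$.* The Tits alternative [Tit72] states that a subgroup of $GL_k(\mathbb C)$ is virtually solvable or contains a free group of rank 2. In the latter case it contains free groups of every finite rank. So $F_0$ embeds in $G$, and $K_G$ is trivial.

By Observation 1, an expressible index $e$ has $w_e\in H_S$, and then $\mathcal P^S_e$ fixes $1$. By Claim 6.1 and Lemma 2.2(ii), w.h.p. this holds for an $o(1)$ fraction of the indices. ∎

*Proof of Theorem 1.4(c).* The tensor must be chosen before the samples, so we include blocks for every possible sample sequence. View $\mathcal P^S_e$ as a permutation matrix, and let $\mathbf D=\operatorname{diag}(-1,1,\dots,1)$. Draw independent uniform bits $z_{T,a}$ for all $T\in([d]^N)^m$ and $a\in[d]$. Set

$$\mathcal U_e:=\bigoplus_{T,a}\mathbf D^{z_{T,a}}\,\mathcal P^T_e\,\mathbf D^{z_{T,a}} .$$

This matrix has size $(m+d)d^{Nm+1}$, and we pad it with an identity block to size $k$. Absorbing the diagonal matrices into the first and last factors shows that $\mathcal U$ is rank-1 over the signed permutation matrices.

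If a permutation matrix $\mathbf P$ fixes $1$, then $\mathbf{DPD}=\mathbf P$. Otherwise $\mathbf{DPD}-\mathbf P$ has an entry of absolute value $2$.

Condition on $S$, on the estimator's randomness, and on all bits $z_{T,a}$ with $T\ne S$. By Claim 6.1, the observations do not depend on the remaining $d$ bits, so $\hat{\mathcal U}$ is fixed. If $\mathcal P^S_e$ moves $1$, these bits give $2^d$ equally likely values of $\mathcal U_e$, at pairwise distance at least $2$ in operator norm. At most one of them is at distance less than $1$ from $\hat{\mathcal U}_e$.

The expected fraction of indices with error less than $1$ is therefore at most $\mathbb E\,\kappa(S)/d+2^{-d}$. Adding samples cannot decrease $\kappa(S)$, so this is $o(1)$ by Lemma 2.2(ii). ∎

## 7 Open Questions

Over the quaternions, $O(d\log d)$ samples suffice in principle, while product formulas need $(c_N+o(1))d^{N/2}$. Theorem 1.3(b) does not constrain algorithms that work with the coordinates of the entries. Can such an algorithm run in polynomial time with $d^{N/2-\Omega(1)}$ samples?

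For $GL_k(\mathbb R)$ and fixed $N$, our bounds match when $k\le d^{O(1)}$ and when $\log k\ge Cd^{N/2}\log d$. In between, the sample complexity is at least of order $d\log d+\log k/\log d$ and at most of order $\min\{d\log k,\,d^{N/2}\}$. We do not know its exact order there.

## Appendix A: Proof of Claim 4.4

We first count tuples of perfect matchings, and then reduce the general case to them.

**Claim A.1.** *Let $(M_1,\dots,M_N)$ be a connected tuple of perfect matchings of $[2t]$, and put $\gamma:=(N-2)t-\nu+1$. Then $\gamma\ge0$. At most $(2t)!\,c_N^{-2t}(8N^3t^2)^\gamma$ such tuples have a given value of $\gamma$.*

*Proof.* Each block of $M_\ell\vee M_{\ell+1}$ is an alternating cycle, possibly of length two. Regard it as a polygon on level $\ell$. Its corners are elements of $[2t]$, and its sides alternate between modes $\ell$ and $\ell+1$.

For $2\le\ell\le N-1$, each pair of $M_\ell$ is a side of one polygon on level $\ell-1$ and one on level $\ell$. Glue these two sides. The $\nu$ polygons and $(N-2)t$ gluings form a connected multigraph. A spanning tree omits exactly $\gamma$ gluings, so $\gamma\ge0$.

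Root the tree at a level-1 polygon, and number its sides cyclically from a mode-1 side. Number the sides of every other polygon cyclically from the side glued to its parent, in the direction inherited from the parent. List the polygons in breadth-first order, taking children in the order of their sides. Record:

1. the half-lengths of the polygons in this order, which form a composition of $(N-1)t$ into $\nu$ parts;
2. for each omitted gluing, its two sides and which of the two ways they are glued.

This record determines the glued polygons. Indeed, process the sides in order. Each side of mode $2,\dots,N-1$ that is not yet glued and is not listed in item 2 receives the next polygon, whose level is forced. The elements of $[2t]$ are the classes of identified corners. So the record and one of $(2t)!$ labelings determine the matchings.

Item 2 has at most $(8N^2t^2)^\gamma$ values. With $p=1/(N-1)$, the number of values of item 1 is at most

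$$\binom{(N-1)t}{\nu-1}=\binom{(N-1)t}{t+\gamma}\le p^{-t-\gamma}(1-p)^{-(N-2)t+\gamma}=c_N^{-2t}(N-2)^\gamma .$$

Multiplying these bounds proves the claim. ∎

*Proof of Claim 4.4.* Take an admissible tuple on $[s]$, and let $t=\lceil s/2\rceil$. If $s$ is odd, add one element as a singleton in every partition.

A *move* transfers one element of one partition to another block, or to a new singleton block. A move is reversible and has $O(s^2)$ possible descriptions. It changes the number of blocks in any join by at most one.

The blocks of size other than two have total size at most $\sigma+N+3\tau$. So $O(\tau+1)$ moves turn all the partitions into perfect matchings, whose total join has $O(\tau+1)$ blocks.

Exchanging partners between two pairs of $M_1$ in different blocks of this join takes two moves. It merges those blocks, because each pair lies on an alternating cycle of $M_1$ and $M_2$. After $O(\tau+1)$ moves in all, we have a connected tuple of matchings.

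By (4), the original tuple had $\nu\ge b-s\ge(N-2)s/2-\tau/2$. The final tuple therefore has $\gamma=O(\tau+1)$. The original is determined by the final tuple and the reversed moves. By Claim A.1, the number of possibilities is at most

$$(2t)!\,c_N^{-2t}s^{O(\tau+1)}\le s!\,c_N^{-s}s^{C(\tau+1)}$$

for a suitable $C=C(N)$. ∎
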